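# CRUDE: Conservative Rollouts Under Dynamics Error

Claude

*Autonomous unpublished manuscript*

## Exact minimax exponents for offline $Q^*$-learning with partial coverage and an inexact model

**Abstract.** Model-based offline reinforcement learning (RL) uses an inexact model to compensate for missing coverage. This paper determines how inexact the model may be. The learner has $n$ i.i.d. transitions from a discounted problem and a class of $N$ critics containing $Q^*$. The data cover one optimal policy, with coefficient $C$. Without a model, these assumptions give no vanishing regret bound independent of the number of states, even under Bellman completeness. We add a fixed model whose error, in an arbitrary $f$-divergence, obeys a known bound at every state-action pair. A single number $\beta\in[0,1)$, computed from this bound and the discount factor, then determines the minimax regret $(C\log N/n)^{\alpha+o(1)}$. The exponent $\alpha$ is $\min\{1/2,\beta\}$ under Bellman completeness, $\beta/2$ under completeness on the data support, and $\beta\min\{1/2,\beta\}$ under realizability alone. The minimax regret vanishes if and only if the divergence forbids both invented and omitted transitions. Thus a model that is wrong by any bounded factor gives a polynomial rate, while an arbitrarily small error in total variation or in either KL divergence leaves a floor.

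## I. Introduction

Offline RL learns a policy from fixed data, which usually cover few policies. Model-based methods generate further transitions outside this coverage, and must decide how far to trust them. DOMAIN [1] penalizes the critic on model data according to the score

$$g(s,a)=\mathbb E_{\widehat T}\big[\widehat T/T\big],\tag{1}$$

where $T$ and $\widehat T$ are the true and learned dynamics. Its premise is that imprecise model data are useful once their imprecision is accounted for. However, its improvement guarantee contains a model-error term that stays fixed when real data are added and the model is not improved.

There is a precise obstacle against which to test this premise. Liu, Snyder and Wei [2] proved that $Q^*$-realizability, Bellman completeness and coverage of an optimal policy do not suffice for sample-efficient learning. Two actions can be nearly tied, while one of them leads to states where the data never reveal what to do. Estimating values well does not tell the learner which action is safe.

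An exact model removes this obstacle trivially. Can a fixed, wrong model remove it without leaving a bias? Which kinds of error are tolerable, and what do they cost? Table I gives the answers.

**Table I.** Minimax regret when $Q^*$ is realizable and one optimal policy is covered. Here $v=C\log N/n$, the error bound is known and holds at every pair, and $o(1)$ terms in exponents are omitted.

| Model error | Complete everywhere | Complete on the data | Realizable only |
|---|---|---|---|
| General $f$-divergence | $v^{\min\{1/2,\beta\}}$ | $v^{\beta/2}$ | $v^{\beta\min\{1/2,\beta\}}$ |
| Ratio in $[1/K,K]$, any $K>1$ | polynomial; $v^{1/2}$ for $K$ near 1 | polynomial | polynomial |
| Small $\chi^2$ in both directions | $v^{1/4}$ | $v^{1/8}$ | $v^{1/16}$ |
| Total variation, Hellinger, one-way KL or $\chi^2$ | floor | floor | floor |

The contributions are as follows.

1. An algorithm, CRUDE, overcomes the barrier of [2] at a polynomial rate whenever $\beta>0$. It needs no action gap, regularized objective, density-ratio class or knowledge of $C$.
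2. Matching lower bounds give the exact exponent in all three settings, for every $f$-divergence.
3. A necessary and sufficient condition identifies the divergences under which regret can vanish. The score (1) fails this condition, and its symmetrization satisfies it.

Section II reviews related work and Section III fixes the setting. Section IV describes the method, Section V states the theorems, and Section VI computes examples. Section VII concludes. The theorems are proved in the Appendix.

## II. Related Works

**Model-free Offline RL.** Bellman-consistent pessimism [3] handles partial coverage by assuming realizability and completeness for every candidate policy. With only optimal value functions, earlier guarantees use realizable density ratios or multipliers together with a gap or regularization [4]–[6], or an additional covering distribution [7]. The closest work is [2]. It separates estimation from decision making, and controls the latter through a gap, regularization or a curved decision boundary. Without completeness, estimation is itself intractable [8], [9].

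**Model-based Offline RL.** The guarantees of MOPO [10], COMBO [11] and DOMAIN retain a model-error term. Version-space methods are consistent when the model class contains the truth [12], [13]. Operator splitting value iteration [14] reaches the true value with a sufficiently accurate wrong model. It queries the true kernel, and its sampled version is tabular.

**This work.** Several ingredients are borrowed:

- reward shaping [15] and rectangular uncertainty sets [16];
- the regression loss of [17];
- pairwise comparison of critics and testing of Bellman residuals [18]–[20], where [20] builds tests from a list of models containing the true one;
- the offset form of rule (7), and the use of two unobserved actions in the lower bound, both from [2];
- hidden subsets and over-covered states in lower bounds [8], [9].

The new results are the use of a wrong model to resolve the decision barrier, and the characterization of its cost.

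## III. Preliminaries

**Reinforcement Learning.** States, actions and possible rewards form finite sets, whose sizes never enter the bounds. At a pair $x=(s,a)$, the outcome $(r,s')$ has law $T(x)$, with $|r|\le1$. The discount $\gamma\in(0,1)$ and initial law $\rho_0$ are known, and $B=1/(1-\gamma)$. Policies are stationary and may be randomized. Write $J(\pi)$ for the expected discounted return and $J^*$ for its maximum. The regret of $\pi$ is $J^*-J(\pi)$.

Let $d_P^\pi$ be the normalized discounted occupancy under a kernel $P$. For a state function $V$, write $V(\rho_0)=\mathbb E_{\rho_0}V$ and $PV(x)=\mathbb E_{P(x)}V(s')$. Telescoping gives

$$V(\rho_0)=B\,\mathbb E_{d_P^\pi}[V(s)-\gamma PV(x)].\tag{2}$$

**Offline RL.** The data are $n$ i.i.d. tuples with $x\sim\mu$ and $(r,s')\sim T(x)$, where $\mu$ is unknown. Their empirical mean is $\mathbb E_n$. The learner has a class $\mathcal F$ of at most $N$ functions of $x$ with values in $[-B,B]$. Put

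$$V_f(s)=\max_af(s,a),\qquad A_f=V_f-f,\qquad y_f=r+\gamma V_f(s'),\qquad \mathcal Tf(x)=\mathbb E[y_f\mid x].$$

We consider three settings, from strongest to weakest:

- **(G)** $\mathcal Tf\in\mathcal F$ for every $f\in\mathcal F$, as in the lower bound of [2].
- **(D)** Each $\mathcal Tf$ agrees with a member of $\mathcal F$ on the support of $\mu$.
- **(R)** No completeness is assumed.

**Model-based Offline RL.** The learner knows a model $\widehat T$, fixed independently of the data. Let $\varphi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near $1$, with $\varphi(1)=0$. Define

$$U(\hat p)=\Big\{p:\ \sum_o\hat p(o)\,\varphi\big(p(o)/\hat p(o)\big)\le1\Big\}.$$

The radius is absorbed into $\varphi$. A term with $\hat p(o)=0<p(o)$ equals $p(o)\varphi'(\infty)$, where $\varphi'(\infty)=\lim_{t\to\infty}\varphi(t)/t$. These sets are compact and convex. By data processing, membership is preserved when the same Markov kernel is applied to $p$ and $\hat p$. Let $\mathcal U$ be the set of kernels with $P(x)\in U(\widehat T(x))$ for all $x$.

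**Assumption 1.** $T\in\mathcal U$ and $Q^*\in\mathcal F$. Some policy $\pi^*$ that is greedy for $Q^*$ satisfies $d_T^{\pi^*}\le C\mu$.

For each setting, the *minimax regret* $\mathcal R_{\rm G}$, $\mathcal R_{\rm D}$ or $\mathcal R_{\rm R}$ is the infimum of the $\varepsilon$ for which some algorithm has regret at most $\varepsilon$, with probability at least $9/10$, on every instance satisfying Assumption 1. The algorithm may know $\widehat T,\varphi,\mathcal F$ and $C$. Clearly $\mathcal R_{\rm G}\le\mathcal R_{\rm D}\le\mathcal R_{\rm R}$.

## IV. Methodology

### A. The Index of a Model

For $q>1$, define

$$\Lambda(q)=\sup_{\hat p}\ \sup_{p,p'\in U(\hat p)}\ \sum_o p'(o)^qp(o)^{1-q},$$

where $\hat p$ ranges over laws on finite sets, and the sum is infinite unless $p'\ll p$. Thus $\Lambda(2)$ is the largest score (1) between two dynamics compatible with one model. Set

$$q_*=\sup\big(\{1\}\cup\{q>1:\gamma\Lambda(q)\le1\}\big),\qquad \beta=1-1/q_*.\tag{3}$$

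Each sum is nondecreasing in $q$, is continuous where finite, and diverges as $q\to\infty$ if $p\ne p'$. Hence $\beta<1$, and $\gamma\Lambda(q_*)\le1$ when $\beta>0$. In that case define

$$\Psi(\epsilon)=2\epsilon^\beta,\qquad
\Phi(\epsilon)=\begin{cases}\sqrt{\epsilon(q_*-1)/(q_*-2)},&\beta>1/2,\\ 2\sqrt{\epsilon(1+\log_+(1/\epsilon))},&\beta=1/2,\\ \big(1+(2-q_*)^{-1/2}\big)\epsilon^\beta,&\beta<1/2.\end{cases}$$

### B. Conservative Value Estimation

Fix $\delta\in(0,1)$ and let $\iota=\log(2N^2/\delta)$. The plausible backups of $f$ are

$$\mathcal G_f=\Big\{g\in\mathcal F:\ \mathbb E_n(g-y_f)^2\le\min_{g'\in\mathcal F}\mathbb E_n(g'-y_f)^2+2B^2\iota/n\Big\}.$$

The conservative value of a policy is

$$\underline J(\pi)=\max_{f\in\mathcal F}\Big\{V_f(\rho_0)-B\max_{g\in\mathcal G_f}\max_{P\in\mathcal U}\mathbb E_{d_P^\pi}[V_f(s)-g(x)]\Big\}.\tag{4}$$

The maximum over $P$ reweights model transitions, much as the adaptive sampling distribution of [1] does. Here, however, model transitions never serve as regression targets. They only average a penalty that nearly vanishes along $\pi^*$ when $f=Q^*$. A wrong average of zero is still zero, so no bias remains.

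### C. Learning without Global Completeness

Outside setting (G), the set $\mathcal G_f$ need not contain the true backup. CRUDE then keeps a set $\mathcal V$ of plausible critics. In setting (D),

$$\mathcal V=\{f:f\in\mathcal G_f\}.\tag{5}$$

In setting (R), let $w_{fg}(x)$ be the point nearest to zero in the interval

$$\big\{(f-g)(x)-\gamma P(V_f-V_g)(x):P\in\mathcal U\big\}.$$

This is the part of the disagreement between $f$ and $g$ that model error cannot explain. Set

$$\mathcal V=\Big\{f:\ \max_{g\in\mathcal F}\mathbb E_n\big[w_{fg}(f-y_f)-\tfrac12w_{fg}^2\big]\le B^2\iota/n\Big\}.\tag{6}$$

In either case, let $\Gamma_f=V_f(\rho_0)-\min_{g\in\mathcal V}V_g(\rho_0)$, and choose

$$\hat\pi\in\arg\min_\pi\ \max_{f\in\mathcal V}\ \max_{P\in\mathcal U}\Big\{\mathbb E_{d_P^\pi}\Big[\frac{A_f}{2B}\Big]-\Psi\Big(\frac{\Gamma_f}{2B^2}\Big)\Big\}.\tag{7}$$

This rule looks for a policy to which no plausible critic objects along any reweighted rollout. Objections from optimistic critics count for less.

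### D. Algorithm Details of CRUDE

> **Algorithm 1: CRUDE.** Input: data, $\mathcal F$, $\widehat T$, $\varphi$, $\delta$.
>
> 1. In setting (G), return a maximizer $\hat\pi$ of (4).
> 2. Otherwise, form $\mathcal V$ by (5) in setting (D), or by (6) in setting (R).
> 3. Return (7), or any policy if $\mathcal V$ is empty.

The optima exist by compactness and continuity.

## V. Theoretical Analysis of CRUDE

Throughout, $\bar v=6C\iota/n$.

### A. CRUDE Optimizes a Tight Lower Bound

**Theorem 1.** *Suppose Assumption 1 and (G) hold, and $\beta>0$. With probability at least $1-\delta$, we have $\underline J(\pi)\le J(\pi)$ for all policies $\pi$, and*

$$J^*-J(\hat\pi)\le J^*-\underline J(\hat\pi)\le4B^2\,\Phi(\bar v).$$

The proof is in Appendix A. When $\beta>1/2$, the rate is $n^{-1/2}$ and the model error affects only the constant.

### B. CRUDE Needs Only Realizability

**Theorem 2.** *Suppose Assumption 1 holds and $\beta>0$. With probability at least $1-\delta$,*

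$$J^*-J(\hat\pi)\le\begin{cases}4B^2\,\Psi(2\sqrt{\bar v})&\text{in setting (D)},\\ 4B^2\,\Psi(2\Phi(\bar v))&\text{in setting (R)}.\end{cases}$$

The proof is in Appendix B. In setting (R), one model removes both the decision barrier of [2] and the estimation barrier of [8].

### C. The Three Exponents Are Exact

**Theorem 3.** *Fix $\gamma$ and $\varphi$, and put*

$$\alpha_{\rm G}=\min\{1/2,\beta\},\qquad\alpha_{\rm D}=\beta/2,\qquad\alpha_{\rm R}=\beta\min\{1/2,\beta\}.$$

*For every $\zeta>0$ there are $c_1,c_2>0$, depending only on $\gamma,\varphi,\zeta$, with the following property. If $C\ge3$, $N\ge16$ and $v=C\log N/n\le1$, then for each ${\rm X}\in\{{\rm G,D,R}\}$,*

$$c_1v^{\alpha_{\rm X}+\zeta}\le\mathcal R_{\rm X}\le c_2v^{\alpha_{\rm X}}\sqrt{\log(e/v)}.$$

*The logarithm can be dropped unless $\beta=1/2$. The lower bounds hold with at most four actions per state, and with $\mu$ the discounted occupancy of a behavior policy.*

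The proof is in Appendix C. All three exponents have one source: an event of discounted probability $\epsilon$ under one plausible dynamics can have probability about $\epsilon^\beta$ under another.

In setting (G), the data can miss a decision point of probability $v$, which is amplified to $v^\beta$. In setting (D), a near tie of size $\sqrt v$ can conceal a decision point of probability $\sqrt v$. In setting (R), the unresolved tie can itself be as large as $v^{\min\{1/2,\beta\}}$.

In particular, $\alpha_{\rm G}>\alpha_{\rm D}$ whenever $\beta>0$. Completeness outside the data strictly improves the rate.

### D. Which Model Errors Are Tolerable

**Theorem 4.** *Fix $\gamma$, $\varphi$, $C\ge3$ and $N\ge16$. In each of the three settings, the minimax regret tends to zero as $n\to\infty$ if and only if*

$$\varphi(0)=\infty\quad\text{and}\quad\varphi'(\infty)=\infty.$$

*Otherwise it is bounded below by a positive constant. If $\varphi'(\infty)<\infty$, this holds even for models that are exact on the support of $\mu$.*

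The proof is in Appendix D. The first condition forbids the model to invent a transition, and the second forbids it to omit one. Under Assumption 1, crude accuracy everywhere can therefore achieve what perfect accuracy on the data cannot.

## VI. Examples

**Bounded dynamics ratio.** Let $\varphi$ vanish on $[1/K,K]$ and be infinite elsewhere. Then

$$\Lambda(q)=1+\frac{(K^{2q}-1)(1-K^{2-2q})}{K(K+1)}.$$

To see this, randomly round the ratios $p/\hat p$ and $p'/\hat p$ to values $Y,Y'\in\{1/K,K\}$, preserving their conditional means. Since $y'^qy^{1-q}$ is jointly convex, rounding cannot decrease its expectation. The events $Y'>Y$ and $Y'<Y$ have a common probability $\rho\le1/(K+1)$, and

$$\mathbb E[Y'^qY^{1-q}]=1+\rho(K^{2q}-1)(1-K^{2-2q})/K.$$

The bound is attained by $\hat p=(1,1,K-1)/(K+1)$ with ratios $(K,1/K,1/K)$ and $(1/K,K,1/K)$.

Hence $\beta>0$ for every $K$. Moreover, $\alpha_{\rm G}=1/2$ exactly when

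$$(K^4-1)(K-1)/K^3\le(1-\gamma)/\gamma.$$

For $\gamma=0.99$, this allows $K=1.05$.

**One-way divergences.** Total variation, squared Hellinger distance, $\mathrm{KL}(T\|\widehat T)$ and $\chi^2(T\|\widehat T)$ have $\varphi(0)<\infty$. The divergences $\mathrm{KL}(\widehat T\|T)$ and $\chi^2(\widehat T\|T)$ have $\varphi'(\infty)<\infty$, and the last is the score (1) minus one. Each leaves a floor at every positive radius.

**The symmetrized score.** Suppose $\chi^2(T\|\widehat T)+\chi^2(\widehat T\|T)\le\kappa$. Hölder's inequality gives

$$\sum p'^{4/3}p^{-1/3}\le\Big(\sum p'^2/\hat p\Big)^{2/3}\Big(\sum\hat p^2/p\Big)^{1/3}\le1+\kappa.$$

By Jensen's inequality, $\Lambda(q)\le(1+\kappa)^{3(q-1)}$ for $q\le4/3$. So $\beta>0$ for every $\kappa$.

For $q>4/3$, take Bernoulli laws $\hat p,p',p$ with means $\epsilon$, $c\sqrt\epsilon$ and $\epsilon^2/c$, where $0<c<\min\{1,\kappa\}$. They satisfy the constraint for small $\epsilon$, and $\sum p'^qp^{1-q}$ is at least a constant times $\epsilon^{2-3q/2}$. Thus $\Lambda(q)=\infty$. It follows that $\beta=1/4$ whenever $0<\kappa\le(1-\gamma)/\gamma$, which gives the third row of Table I.

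## VII. Conclusion

This paper determined the minimax exponent of offline $Q^*$-learning with partial coverage when the model error obeys a uniform $f$-divergence bound. Three limitations remain.

1. The results are statistical. CRUDE enumerates critics and optimizes over policies, and no computational or experimental claim is made.
2. The error bound must be known and valid outside the data, so it has to come from prior knowledge of the system.
3. The exponents are exact for fixed $\gamma$, i.i.d. transitions and unknown $\mu$. Subpolynomial factors, the best horizon dependence and trajectory data are not settled.

## Supplementary Materials (Appendix)

### A. Proof of Theorem 1

Two lemmas come first. The first uses the classical Cramér–Lundberg martingale argument.

**Lemma 1.** *Let $\beta>0$, let $P,P'\in\mathcal U$, let $\pi$ be a policy, and let $0\le h\le1$. Then*

$$\mathbb E_{d_P^\pi}h\le\epsilon\ \Rightarrow\ \mathbb E_{d_{P'}^\pi}h\le\Psi(\epsilon),\qquad
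\mathbb E_{d_P^\pi}h^2\le\epsilon\ \Rightarrow\ \mathbb E_{d_{P'}^\pi}h\le\Phi(\epsilon).$$

**Proof for Lemma 1.** It suffices to treat $0<\epsilon<1$. Write $q=q_*$, and use primes for probabilities and expectations under $P'$. Let $L_t$ be the likelihood ratio of the first $t$ transitions under $P'$ relative to $P$. Since $\gamma\Lambda(q)\le1$, the process $\gamma^tL_t^q$ is a nonnegative supermartingale under $P$.

Let $G$ be an independent time with $\Pr(G\ge t)=\gamma^t$, so that $x_G$ is a sample from the discounted occupancy. For $y\ge1$, let $\tau$ be the first time that $L_t>y$. Optional stopping gives

$$\Pr{}'(L_G>y)\le\mathbb E[\gamma^\tau L_\tau;\tau<\infty]\le y^{1-q}\,\mathbb E[\gamma^\tau L_\tau^q;\tau<\infty]\le y^{1-q}.$$

Also,

$$\mathbb E'h(x_G)\le\Pr{}'(L_G>y)+\mathbb E[L_Gh(x_G);L_G\le y].\tag{S.1}$$

If $\mathbb Eh\le\epsilon$, the last term is at most $y\epsilon$. Taking $y=\epsilon^{-1/q}$ proves the first claim.

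For the second claim, observe that

$$\mathbb E[L_G^2;L_G\le y]=\mathbb E'[L_G;L_G\le y]\le1+\int_1^yz^{1-q}\,dz.$$

Apply Cauchy–Schwarz in (S.1). If $q>2$, let $y\to\infty$. Otherwise take $y=\epsilon^{-1/q}$, noting that the last display is at most $y^{2-q}/(2-q)$ when $q<2$. ∎

**Lemma 2.** *Let $w$ be a fixed function with $|w|\le4B$. Let $\xi$ be a function of a data tuple which, given $x$, has mean zero and lies in an interval of length $2B$. Each of the following holds with probability at least $1-e^{-\iota}$:*

$$\text{(a)}\quad\mathbb E_n[w\xi-\tfrac12w^2]\le\frac{B^2\iota}n,\qquad\qquad
\text{(b)}\quad\mathbb E_n[w\xi+\tfrac12w^2]\ge\tfrac25\mathbb E_\mu w^2-\frac{32B^2\iota}n.$$

**Proof for Lemma 2.** Hoeffding's lemma gives $\mathbb E[e^{\pm\lambda w\xi}\mid x]\le e^{\lambda^2B^2w^2/2}$. With $\lambda=B^{-2}$, Markov's inequality gives (a).

For (b), take $\lambda=1/(32B^2)$, so that $\lambda w^2\le1/2$. Then

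$$\mathbb E[e^{-\lambda(w\xi+w^2/2)}\mid x]\le e^{-31\lambda w^2/64}\le1-\tfrac25\lambda w^2,$$

using $e^{-y}\le1-7y/8$ on $[0,1/4]$. Average over $x$, multiply over the samples, and apply Markov's inequality. ∎

On event (b), the coverage assumption gives

$$\mathbb E_n[w\xi+\tfrac12w^2]\le\frac{B^2\iota}n\ \Longrightarrow\ \mathbb E_\mu w^2\le\frac{83B^2\iota}n\ \Longrightarrow\ \mathbb E_{d_T^{\pi^*}}\Big(\frac w{4B}\Big)^2\le\bar v.\tag{S.2}$$

**Proof for Theorem 1.** The first step needs only (D). For each $f$, fix $g_f\in\mathcal F$ that equals $\mathcal Tf$ on the support of $\mu$. Take $g_{Q^*}=Q^*$, and under (G) take $g_f=\mathcal Tf$. With $w=g-g_f$ and $\xi=g_f-y_f$,

$$\mathbb E_n(g-y_f)^2-\mathbb E_n(g_f-y_f)^2=2\,\mathbb E_n[w\xi+\tfrac12w^2].$$

For every pair $(f,g)$, apply Lemma 2(a) to $-\xi$ and Lemma 2(b) to $\xi$. By (S.2) and a union bound, with probability at least $1-\delta$, every $f$ satisfies

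$$g_f\in\mathcal G_f,\qquad\mathbb E_{d_T^{\pi^*}}\Big(\frac{g-\mathcal Tf}{4B}\Big)^2\le\bar v\quad\text{for all }g\in\mathcal G_f.\tag{S.3}$$

Now assume (G). For any $f$ and $\pi$, the choice $g=\mathcal Tf$, $P=T$ is allowed in (4). By (2),

$$V_f(\rho_0)-B\,\mathbb E_{d_T^\pi}[V_f-\mathcal Tf]=J(\pi).$$

Hence $\underline J(\pi)\le J(\pi)$.

Next take $f=Q^*$ and $\pi=\pi^*$. Since $\pi^*$ is greedy, Lemma 1 and (S.3) give, for all $g\in\mathcal G_{Q^*}$ and $P\in\mathcal U$,

$$\mathbb E_{d_P^{\pi^*}}[V^*-g]=\mathbb E_{d_P^{\pi^*}}[Q^*-g]\le4B\,\Phi(\bar v).$$

Therefore $\underline J(\hat\pi)\ge\underline J(\pi^*)\ge J^*-4B^2\Phi(\bar v)$. ∎

### B. Proof of Theorem 2

Put $\varepsilon=4B^2\sqrt{\bar v}$ in setting (D), and $\varepsilon=4B^2\Phi(\bar v)$ in setting (R). We first show that, with probability at least $1-\delta$, the set $\mathcal V$ contains $Q^*$ and each $f\in\mathcal V$ has a representation

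$$f-Q^*=w_f+\gamma P_f(V_f-V^*),\qquad P_f\in\mathcal U,\qquad B\,\mathbb E_{d_{P_f}^{\pi^*}}|w_f|\le\varepsilon.\tag{S.4}$$

In setting (D), take $P_f=T$ and $w_f=f-\mathcal Tf$. Both claims follow from (S.3) and Cauchy–Schwarz.

In setting (R), the variable $Q^*-y_{Q^*}$ has conditional mean zero. Lemma 2(a), applied to each $w_{Q^*g}$, shows that $Q^*\in\mathcal V$. Take $w_f=w_{fQ^*}$, and let $P_f(x)$ attain this point of the interval at each $x$.

The same interval contains $(f-\mathcal Tf)(x)$, by the choice $P=T$. Since $w_f(x)$ is its point nearest to zero,

$$w_f\,(f-\mathcal Tf)\ge w_f^2\quad\text{pointwise}.$$

With $\xi=\mathcal Tf-y_f$, membership in (6) therefore implies $\mathbb E_n[w_f\xi+w_f^2/2]\le B^2\iota/n$. Apply Lemma 2(b) for each $f$. Then (S.2) and Lemma 1 give (S.4). At most $2N$ events were used.

It remains to analyze (7). Apply (2) to $V_f-V^*$, with kernel $P_f$ and policy $\pi^*$. Since $A_{Q^*}=0$ on the actions of $\pi^*$,

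$$V_f(\rho_0)-J^*=B\,\mathbb E_{d_{P_f}^{\pi^*}}[A_f+w_f].$$

Because $A_f\ge0$, every $f\in\mathcal V$ has $V_f(\rho_0)\ge J^*-\varepsilon$. Thus $\Gamma_{Q^*}\le\varepsilon$. Because $Q^*\in\mathcal V$, we also have $V_f(\rho_0)-J^*\le\Gamma_f$, and so

$$\mathbb E_{d_{P_f}^{\pi^*}}\Big[\frac{A_f}{2B}\Big]\le\frac{\Gamma_f+\varepsilon}{2B^2}.$$

By Lemma 1 and the subadditivity of $\Psi$, the objective (7) at $\pi^*$ is at most $\Psi(\varepsilon/(2B^2))$. The same bound then holds at $\hat\pi$. Choosing $f=Q^*$ and $P=T$ there gives

$$J^*-J(\hat\pi)=B\,\mathbb E_{d_T^{\hat\pi}}A_{Q^*}\le4B^2\,\Psi\Big(\frac\varepsilon{2B^2}\Big).\qquad∎$$

### C. Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2 with $\delta=1/10$, and are trivial when $\beta=0$. The lower bounds all come from one construction.

Fix laws $\hat p$ and $p,p^\circ\in U(\hat p)$ on a finite alphabet $\Omega$. Fix also an integer $t\ge1$, a set $E\subseteq\Omega^t$ and a rational $\eta\in(0,1/2]$. Define

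$$p'=(1-\eta)p^\circ+\eta\hat p,\qquad\bar p=(1-\eta)p+\eta p',\qquad\bar p'=(1-\eta)p'+\eta p.$$

These laws belong to $U(\hat p)$. For any law $\nu$ on $\Omega$, put $H(\nu)=\gamma^t\nu^{\otimes t}(E)$.

Let $\operatorname{coin}(z)$ be the law on $\{-1,1\}$ with mean $z$. Since $\varphi$ is continuous at $1$, there is $c\in(0,\min\{\eta,1/25\}]$ such that $\operatorname{coin}(z)\in U(\operatorname{coin}(0))$ for $|z|\le c/\eta$. For $|z|\le c$, the law

$$(1-\eta)\,p^\circ\otimes\operatorname{coin}(0)+\eta\,\hat p\otimes\operatorname{coin}(z/\eta)\tag{S.5}$$

has letter marginal $p'$ and mean reward $z$. By convexity, it lies in $U(\hat p\otimes\operatorname{coin}(0))$.

Finally, put $k=\lfloor\log_{16}N\rfloor$, $u=\min\{1,Ck/n\}$ and $p_0=\eta^2/(4B)$.

**Lemma 3.** *Let $C\ge3$ and $N\ge16$. Let $j\ge1$ and $j'\ge0$ be integers, and let $m\in[0,c]$ satisfy $m^2H(\bar p)^{j'}\le c^2u$.*

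*(I) If $cH(p)^j\le mH(\bar p')^{j'}$, then $\mathcal R_{\rm R}\ge\frac{\gamma p_0}{40}\,cH(\bar p')^j$. If also $j'=0$, the same bound holds for $\mathcal R_{\rm D}$.*

*(II) If $j'=0$ and $H(p)^j\le u$, then $\mathcal R_{\rm G}\ge\frac{\gamma p_0}{40}\max\{m,\ cH(\bar p')^j\}$.*

**Proof for Lemma 3.** The two parts use versions I and II of the following instance. It consists of $k$ disjoint copies of one structure, and $\rho_0$ is uniform on their start states.

*Step 1: States and actions.* Each copy has a start state, an absorbing sink with one action and reward zero, and two sides $+$ and $-$. Each side has a *trap track* of $j$ blocks and a *toll track* of $j'$ blocks.

A track of $i$ blocks has a goal label, and an interior label for each word over $\Omega$ of length less than $it$. At an interior label, the action *go* appends a random letter. When the length reaches $it$, the process moves to the goal if all $i$ consecutive blocks of length $t$ lie in $E$, and to the sink otherwise. A track begins at the empty word, or at its goal if $i=0$.

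Each label consists of $M$ states, and every transition into a label picks one of them uniformly. In each interior label, an independent uniformly random set of $\eta M$ states is *marked*. Here $M$ is large and $\eta M$ is an integer.

Every goal has an action *go*, and trap goals have two further actions, $1$ and $2$. All of these lead to the sink. Every state except the sink also has an action *quit*, which pays $-1$ and leads to the sink.

The start state has three actions besides *quit*:

- Actions $+$ and $-$ pay zero and enter each track of that side with probability $p_0$.
- Action *jump* pays $-1$ and enters each label $\ell$ with probability $W(\ell)/(4B)$.

Any remaining probability goes to the sink. Here $W(\ell)$ is the discounted probability of reaching $\ell$ from the beginning of its track, with letter law $p$ on trap tracks and $\bar p$ on toll tracks. These weights sum to at most $B$ on each track.

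*Step 2: Worlds and model.* Each copy has a hidden world $(\theta,\chi)\in\{+,-\}\times\{1,2\}$. Side $\theta$ is *good* and the other side is *bad*. The table gives the letter laws. Its last column is used in Step 4.

| Track | Letter law, marked / unmarked | Probability of *go*, marked / unmarked |
|---|---|---|
| Good trap | $p$ / $p$ | $\eta$ / $\eta$ |
| Bad trap | $p$ / $p'$ | $1$ / $0$ |
| Good toll | $p'$ / $p$ | $1-\eta$ / $\frac{\eta^2}{1-\eta}$ |
| Bad toll | $\bar p'$ / $\bar p'$ | $\eta$ / $\eta$ |

Let $h_\nu(\ell)$ be the discounted probability of reaching the goal from $\ell$ with letter law $\nu$. Actions *go*, $1$ and $2$ pay an independent fair coin, with the following exceptions.

- At the bad toll goal, the mean is $-m$.
- At the bad trap goal, action $\chi$ has mean $c$ and the other numbered action has mean $-c$.
- At the good trap goal, both numbered actions have mean $-c$ in version I. In version II their means are as on the bad side.
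- At unmarked interior states of the bad trap track, *go* uses (S.5) with $z=c\,[h_p(\ell)-\gamma\mathbb E_{p'}h_p(\ell')]$, where $\ell'$ is the next label. Note that $|z|\le c$.

The model uses letter law $\hat p$ and fair coins throughout, and is exact for all other actions. It does not depend on the worlds or the marks. By (S.5) and data processing, $T\in\mathcal U$.

*Step 3: Realizability and completeness.* Backward induction gives the optimal state values:

- $V^*=ch_p$ on the bad trap track, and also on the good one in version II;
- $V^*=-mh_{\bar p'}$ on the bad toll track;
- $V^*=0$ on the remaining tracks.

The special rewards make marked and unmarked states agree, so $Q^*$ does not depend on the marks. At the start, the value of action $\theta$ exceeds that of action $-\theta$ by

$$\gamma p_0\big[mH(\bar p')^{j'}-cH(p)^j\big]\ge0\ \text{ in version I},\qquad\gamma p_0m\ \text{ in version II}.$$

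The actions *quit* and *jump* always have $A_{Q^*}\ge1-c$. Let $\pi^*$ choose side $\theta$ and then *go*, except that it plays $\chi$ at trap goals where $\chi$ has mean $c$.

For a world $\omega$ and signs $\sigma,\sigma'$, define $f_{\omega,\sigma,\sigma'}$ on one copy as follows. It vanishes at the sink. Its trap entries are those of $Q^*$ in world $\omega$, and its toll entries are those of $Q^*$ with good side $\sigma$. Its start entries are backed up from the trap values of $\omega$ and the toll values with good side $\sigma'$. Let $\mathcal F$ contain all $16^k\le N$ combinations over the copies. Then $Q^*\in\mathcal F$.

Suppose $j'=0$, and let the true world be $(\theta,\chi)$. In version II, the state values on trap tracks do not depend on $\omega$. Hence

$$\mathcal Tf_{\omega,\sigma,\sigma'}=f_{(\theta,\chi),\theta,\sigma}\quad\text{everywhere},$$

and (G) holds. In version I, $\mathcal Tf_{\omega,\sigma,\sigma'}=f_{\omega,\theta,\sigma}$, except possibly at numbered actions and at *go* in unmarked interior states of the bad trap track. The behavior below never plays these pairs, so (D) holds.

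*Step 4: Data and coverage.* At the start, the behavior plays each of $+$, $-$ and *jump* with probability $1/C$. In the state reached directly by a jump, it acts as follows.

- At an interior label, it plays *go* with the probability in the table.
- At a goal, it plays *go* with probability $\eta$. At trap goals in version II, it instead plays each numbered action with probability $\eta$.

In all other cases outside the sink, it quits. Let $\mu$ be its discounted occupancy. The stationary policy $\pi_b(a\mid s)\propto\mu(s,a)$ has the same occupancy, because $\mu$ solves its flow equations.

Averaged over states within a label, $\pi^*$ generates letters with law $p$ on the good trap track and $\bar p$ on the good toll track. So, at a track pair with label $\ell$ that $\pi^*$ visits,

$$d_T^{\pi^*}(x)=\frac{(1-\gamma)\gamma}{kM}\,p_0W(\ell),\qquad\mu(x)\ge\frac{(1-\gamma)\gamma}{kM}\cdot\frac{\eta^2W(\ell)}{4BC}.$$

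The ratio is at most $C$, and it equals $C$ at the start. At the sink, $d_T^{\pi^*}\le\gamma/k$ while $\mu\ge2\gamma(1-2p_0)/(Ck)\ge\gamma/(Ck)$. Assumption 1 therefore holds.

*Step 5: Indistinguishability.* Let $Z$ be the data with each track state replaced by its label. After a jump to an interior label, *go* has overall probability $\eta$ in every row of the table. Given *go*, the reward is an independent fair coin, and the letter has law $p$ on both trap tracks and $\bar p'$ on both toll tracks. Hence the worlds affect the law of $Z$ only through the means of the goal coins.

Fix one copy, and fix the worlds of the others. Define a reference law for $Z$ by making the goal coins of this copy fair. It does not depend on the world of this copy.

The coin-paying pairs of this copy have $\mu$-mass at most $H(\bar p)^{j'}/(Ck)$ at toll goals, and at most $H(p)^j/(Ck)$ at trap goals. The observed coins at trap goals are biased only in version II. Since $\mathrm{KL}(\operatorname{coin}(z)\|\operatorname{coin}(0))\le z^2$, the divergence of the law of $Z$ from the reference is at most

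$$\frac n{Ck}(c^2u+c^2u)\le2c^2.$$

By Pinsker's inequality, their total variation distance is at most $1/25$.

The probability that some track state occurs twice among the $2n$ observed states is at most $2n^2/(\eta M)$. Choose $M$ to make this at most $1/100$. After averaging over the marks, the law of the data is invariant under permutations within each label. Given $Z$ and no repetition, the states are therefore uniformly random distinct members of their labels, in every world. Consequently, the full data are within total variation $1/25+1/100=1/20$ of a law that does not depend on the world of this copy.

*Step 6: Regret.* Draw the worlds independently and uniformly, and consider any algorithm. In each copy, let $\hat\theta$ be the more likely of $+$ and $-$ under its output policy. Let $\hat\chi$ be the more likely numbered action at the trap goal of side $\hat\theta$, averaged over the $M$ states of that goal. Break ties by a fixed rule.

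Call the copy *failed* if $\hat\theta\ne\theta$ and $\hat\chi\ne\chi$. By Step 5, this has probability at least $1/4-1/20=1/5$. Hence, with probability at least $1/9$, at least a tenth of the copies fail.

The regret within a copy equals $\mathbb E\sum_i\gamma^iA_{Q^*}(x_i)$. In a failed copy, with probability at least $1/2$, the policy begins by quitting, jumping or choosing the bad side. The first two choices lose at least $1-c$.

On the bad side, it enters the trap track with probability $p_0$. Couple it with the policy that always plays *go*, which reaches the goal with discounted probability $H(\bar p')^j$. On that event, the output policy either quits earlier and loses at least $1-c$, or arrives at a uniform goal state. There it loses at least $c$ with probability at least $1/2$.

For every choice of marks, the regret in a failed copy is thus at least $\gamma p_0cH(\bar p')^j/4$. In version II, the first action alone also loses at least $\gamma p_0m/2$ in expectation. The total regret is the average over the copies. Since $1/9>1/10$, some fixed choice of worlds and marks gives the stated bounds. ∎

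**Proof for Theorem 3.** Fix $\beta'\in(\beta,1)$ and let $q=1/(1-\beta')>q_*$. By (3), there are $\hat p$ and $p,p^\circ\in U(\hat p)$ with

$$S:=\gamma\sum_o p^\circ(o)^qp(o)^{1-q}>1.$$

We claim that $H(p^\circ)>H(p)^{\beta'}$ for some $t$ and $E$. If $p^\circ\not\ll p$, take $t=1$ and $E=\{o:p(o)=0\}$. Otherwise, partition $(\operatorname{supp}p)^t$ into at most $(t+1)^{|\Omega|}$ classes according to letter counts. The likelihood ratio is constant on each class. Writing $H_E$ for the function $H$ of class $E$, we get

$$S^t=\sum_EH_E(p^\circ)^qH_E(p)^{1-q}.$$

For large $t$, some term exceeds one, which proves the claim.

Choose $b\in(0,1)$ with $H(p)<b$ and $b^{\beta'}<H(p^\circ)$. By continuity, a sufficiently small rational $\eta$ gives $H(\bar p)<b$ and $H(\bar p')>b^{\beta'}$. For $y\in(0,1]$, let $j(y)$ be the least positive integer with $b^{j(y)}\le y$. Then

$$H(p)^{j(y)}\le y,\qquad H(\bar p)^{j(y)}\le y,\qquad H(\bar p')^{j(y)}\ge(by)^{\beta'}.$$

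These inequalities verify the hypotheses of Lemma 3 for each row below.

| Setting | Part | $m$ | $j'$ | $j$ | Lower bound, up to a constant |
|---|---|---|---|---|---|
| (G) | II | $c\sqrt u$ | $0$ | $j(u)$ | $\max\{u^{1/2},u^{\beta'}\}$ |
| (D), (R) | I | $c\sqrt u$ | $0$ | $j(\sqrt u)$ | $u^{\beta'/2}$ |
| (R) | I | $c$ | $j(u)$ | $j((bu)^{\beta'})$ | $u^{\beta'^2}$ |

All constants depend only on $\gamma$, $\varphi$ and $\beta'$. Since $u\ge v/6$, choosing $\beta'$ close enough to $\beta$ completes the proof. ∎

### D. Proof of Theorem 4

*Necessity.* We use Bernoulli laws with a small parameter $\tau>0$.

- If $\varphi(0)<\infty$, take $\hat p=p^\circ=\operatorname{Ber}(\tau)$ and $p=\operatorname{Ber}(0)$.
- If $\varphi'(\infty)<\infty$, take $\hat p=p=\operatorname{Ber}(0)$ and $p^\circ=\operatorname{Ber}(\tau)$.

In both cases the divergences tend to zero with $\tau$, so $p,p^\circ\in U(\hat p)$ for small $\tau$. Take $t=1$, $E=\{1\}$ and $\eta=1/2$. Then $H(p)=0<H(\bar p')$. Lemma 3(II), with $j=1$ and $m=0$, bounds $\mathcal R_{\rm G}$ below by a positive constant for every $n$.

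In the second case, the behavior never reaches a trap goal. Every observed letter has law $\hat p$ and every observed coin is fair. The model is therefore exact on the support of $\mu$.

*Sufficiency.* Suppose $\varphi(0)=\varphi'(\infty)=\infty$. Then all members of $U(\hat p)$ have the same support. By convexity, $\varphi$ is nonincreasing on $[0,1]$ and $\varphi(z)/z$ is nondecreasing on $[1,\infty)$. Hence, for $p,p'\in U(\hat p)$ and large $K,K'$,

$$p'(p'>K\hat p)\le\frac K{\varphi(K)},\qquad\hat p(p<\hat p/K')\le\frac1{\varphi(1/K')}.$$

It follows that

$$p'(p'>KK'p)\le\frac K{\varphi(K)}+\frac K{\varphi(1/K')}=:\zeta.$$

Choosing first $K$ and then $K'$ large makes $\zeta$ arbitrarily small. In the notation of Lemma 1, a union bound gives $\Pr'(L_G>(KK')^t)\le\gamma^t+t\zeta$ for every $t$.

Let $\omega(y)$ be the supremum of $\Pr'(L_G>y)$ over all instances, policies and pairs of kernels in $\mathcal U$. We have shown that $\omega(y)\to0$ as $y\to\infty$. By (S.1) and Cauchy–Schwarz, both conclusions of Lemma 1 hold with

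$$\Psi(\epsilon)=\inf_{y\ge1}\{\omega(y)+y\epsilon\},\qquad\Phi(\epsilon)=\Psi(\sqrt\epsilon).$$

This $\Psi$ is nondecreasing and concave, and it tends to zero at zero. In particular, it is subadditive. Appendix B uses no other properties of $\Psi$ and $\Phi$. With this $\Psi$ in (7), the regret in setting (R) is therefore at most $4B^2\Psi(2\Phi(\bar v))$ with probability at least $1-\delta$. This bound tends to zero as $n\to\infty$, and hence so do all three minimax regrets. ∎
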